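\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{False Names, Resale, and the Robust Optimality\\ of Highest-Bid Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller of one good knows only that some $n$ of the bidders have private values in $[0,1]$ whose joint distribution lies in a given closed convex set. She does not know their names or beliefs, other bidders may be present, and one bidder may use several names. For every such set we find her optimal revenue guarantee. She attains it in dominant strategies by offering the good to the highest bidder at a random price that depends only on the second-highest bid. No Bayesian mechanism with nonnegative payments guarantees more, even under a common prior. Arbitrary transfers do not help either, provided her information consists of the means or may be wrong with vanishing probability. If her information concerns only the marginal distributions and is symmetric, or only the (possibly asymmetric) means, a second-price auction with a common random reserve is optimal. In these two cases the same auction, in its truthful equilibrium, is also optimal among all mechanisms when the bidders are known but may resell.
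\end{abstract}

\section{Introduction}

Auctions used in practice nearly always sell to the highest bidder, if they sell at all. Optimal auctions often do not. They handicap strong bidders and pool types \citep{myerson}, and they add side bets when values are correlated \citep{cm}. A common explanation of the difference is that real sellers know too little to use these instruments.

Does limited knowledge explain why the highest bid wins? \citet{che} studies a seller who knows the means and range of private values, but neither their correlation nor the bidders' beliefs. He shows that a second-price auction with a random reserve has the best revenue guarantee among \emph{competitive} mechanisms, which never sell to a bidder commonly known to have a lower value than a rival. He also shows that his saddle point needs this restriction. Against his worst-case distribution, the seller earns more by quoting a high price to the top bidder and selling to a low bidder if it is refused. Much of the highest-bid rule is therefore assumed.

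The objective of this paper is to derive that rule. A threat to sell to a low bidder works only if the top bidder cannot get hold of what low bidders receive. There are two familiar ways in which he can: he may pose as a low bidder under another name, or he may buy from a low bidder afterwards. We let the seller be uncertain about these possibilities too.

Our main result concerns false names. The seller knows that the values of some $n$ bidders have a distribution in a closed convex set $\F$. This may be a single prior, all couplings of given marginals, or a set defined by moments. She does not know who else is present or who controls which name. We show that her optimal guarantee is
\begin{equation}\label{eq:R}
R^*=\min\Big\{\E[a]:\ v\sim F\in\F,\quad a\ge v^{(2)},\quad p\,\Pb(v^{(1)}\ge p\mid a)\le a\ \text{ for all }p\Big\}.
\end{equation}
Here $v^{(j)}$ is the $j$th highest value, and the minimum is over joint distributions of $v$ and a random number $a\in[0,1]$. The guarantee is attained by a \emph{markup auction}, a dominant-strategy auction that offers the good to the highest bidder at a random price determined by the second-highest bid (Theorem \ref{thm:markup}). No mechanism with nonnegative payments guarantees more, even if the seller picks the equilibrium. The same is true of mechanisms with unbounded side bets, if she allows an arbitrarily small probability that her information is wrong. When she knows just the means, this allowance is unnecessary, and Che's auction is optimal among all mechanisms (Theorem \ref{thm:names}).

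We also find conditions under which the price can be set by a plain reserve. A second-price auction with one random reserve attains $R^*$ if $\F$ restricts only the marginals and treats the bidders symmetrically, or if it restricts only the means (Theorem \ref{thm:reserve}). No regularity is needed. An example shows that the conclusion fails for arbitrary asymmetric marginals. Under the same two conditions, resale can replace false names. With exactly $n$ known bidders and unknown resale opportunities, the truthful equilibrium of the same auction gives the best guarantee among all mechanisms. In the symmetric case this extends to the uniform-price auction for several units (Theorem \ref{thm:resale}).

This paper belongs to the literature on auctions with unknown correlation. For known means, \citet{kocyigit} find the best dominant-strategy mechanism among those that sell only to a highest bidder. For a known common marginal with density $f$, \citet{heli} show that a second-price auction with a random reserve is optimal in that class if $xf(x)$ is nondecreasing. \citet{zhang} weakens this to monotonicity of $x^2f(x)$. With two bidders and a large enough atom at the top, he obtains optimality among all dominant-strategy mechanisms. As a by-product, we prove optimality in the highest-bidder class for every atomless marginal, without false names or resale (Corollary \ref{cor:standard}). \citet{bachrach} prove that second-price auctions are optimal among all mechanisms for a different kind of information, the expected highest or second-highest value.

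\citet{chungely} give a maxmin foundation for dominant-strategy auctions. They need a regularity condition and let nature choose beliefs without a common prior. Our foundation needs neither, but rests on uncertainty about participation and identity.

The study of false names goes back to \citet{yokoo}. The closest paper is \citet{pan}. They show that the second-price auction is the only symmetric dominant-strategy mechanism that always sells, never charges a bidder of value zero, and is immune to false names. They also show that this characterization fails under Bayesian incentive constraints. We borrow their idea of letting a high bidder copy the low bidders and summing the resulting constraints over population sizes. Our task is to make it work in a single common-prior environment, against mechanisms that can discriminate among names, elicit beliefs and offer side bets.

\citet{carrollsegal} introduced robustness to unknown resale, and solved the single-good problem for known independent distributions under regularity conditions. We use their reduced-form approach and their insight that bargaining power for the high-value bidder is the worst case. That Vickrey auctions with reserves withstand resale is due to \citet{ausubel}. Our contribution to this problem is the treatment of correlated values and limited distributional knowledge.

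Three further ideas come from earlier work. Pricing the top bidder from the losing bids is the lookahead auction of \citet{ronen}. Extra information that undermines side bets appears in \citet{yamashita}. Splitting a market into equal-revenue segments follows \citet{bbm}.

Section \ref{sec:model} sets out the model. Section \ref{sec:auction} constructs the auctions, and Section \ref{sec:all} compares them with general mechanisms. Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

A seller has one good, which is worth nothing to her. Fix $n\ge2$ and a nonempty, convex, weakly closed set $\F$ of probability distributions on $[0,1]^n$.

Messages are sent under \emph{names}, of which there are countably infinitely many. A \emph{mechanism} gives each name a measurable set of messages, one of which is to stay out. For each profile in which all but finitely many names stay out, it measurably assigns to every name a winning probability and a real payment. The probabilities sum to at most one. A name that stays out receives nothing and pays nothing. The mechanism need not treat names symmetrically.

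An \emph{environment} consists of a finite set of potential bidders and a common prior over their types. The type of bidder $i$ comprises a value in $[0,1]$, a finite set of names that he controls, and an arbitrary further signal. Different bidders control disjoint sets. A bidder with no names is \emph{absent}, and his value is recorded as $0$. Each bidder observes his type and chooses a message for each of his names. Names that nobody controls stay out. A bidder's payoff is his value times the total winning probability of his names, less their total payment. An \emph{equilibrium} is a Bayes--Nash equilibrium in which payments are integrable.

An environment is \emph{admissible} if there is a random list of $n$ distinct bidders whose values have a joint distribution in $\F$. Thus the seller's information describes $n$ of the bidders, but she cannot identify them or rule out others. An environment is \emph{$\varepsilon$-admissible} if the same holds conditional on an event of probability at least $1-\varepsilon$. The seller evaluates a mechanism by its lowest expected revenue over admissible environments. Our upper bounds hold in every equilibrium, and each lower bound states the behavior it assumes.

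For a distribution $H$ on $[0,1]$, let
\[
\pi(H)=\max_{p}\,p\,H([p,1])
\]
be the monopoly revenue. No incentive compatible and individually rational mechanism earns more than $\pi(H)$ from one buyer with value distribution $H$ \citep{myerson,rz}. Let $\xi$ be uniform on $(0,1]$, and for $a\in[0,1]$ let
\[
Z_a=\min\{a/\xi,\,1\},\qquad\text{so that}\qquad \Pb(Z_a\ge p)=\min\{1,a/p\}\quad\text{for }p\in(0,1].
\]
This is the equal-revenue distribution with monopoly revenue $a$. We write $x\vee y$ for $\max\{x,y\}$.

\section{Robustly Optimal Markup Auction}\label{sec:auction}

This section constructs an auction that guarantees $R^*$, and then gives conditions under which a second-price auction does so.

\subsection{Markup auctions}

In a \emph{markup auction} each name stays out or bids a number in $[0,1]$. Let $w$ be the second-highest bid, or $0$ if there is none. A price $p$ is drawn from a distribution $G_w$ on $[w,\infty]$. A highest bid, chosen at random in case of a tie, wins and pays $p$ if it is at least $p$. We require the buyer's surplus
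\[
u(z,w)=\int (z-p)^+\,dG_w(p)
\]
to be nonincreasing in $w$ for each $z$. The second-price auction with random reserve $r$ is the case $p=w\vee r$.

\begin{lem}\label{lem:dominant}
In a markup auction, bidding one's value under a single name is a best response to every profile of rival bids.
\end{lem}
\begin{proof}
Let the value be $z$ and the highest rival bid be $w$. If one of the bidder's names is selected, the second-highest bid is some $w'\ge w$, so his payoff is at most $u(z,w')\le u(z,w)$. Otherwise it is $0$. A single truthful bid gives exactly $u(z,w)$, which is zero when $z\le w$.
\end{proof}

Call $(v,a)$ \emph{feasible} if it satisfies the constraints in \eqref{eq:R}. Conditional on $a$, the top two values are then stochastically below $(Z_a,a)$. With equal means, Che's worst case has exactly these top two values, for one particular $a$. Formula \eqref{eq:R} asks for the cheapest mixture of such distributions that dominates a member of $\F$.

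The dual object is a \emph{certificate}: a Borel function $\psi:[0,1]^2\to[0,1]$, nondecreasing in both arguments, such that
\begin{equation}\label{eq:cert}
\E[\psi(Z_a,a)]\le a\qquad\text{for all }a\in[0,1].
\end{equation}

\begin{lem}\label{lem:dual}
The minimum in \eqref{eq:R} is attained, and
\[
R^*=\max_{\psi}\ \inf_{F\in\F}\E_F[\psi(v^{(1)},v^{(2)})],
\]
where the maximum is over certificates.
\end{lem}
\begin{proof} See Appendix \ref{app:dual}. \end{proof}

Every certificate is a lower bound on the revenue of some markup auction. This gives the following result.

\begin{thm}\label{thm:markup}
There is a markup auction whose revenue under truthful bidding is at least $R^*$ in every admissible environment, and at least $(1-\varepsilon)R^*$ in every $\varepsilon$-admissible one. Moreover, for each $\eta\in(0,1)$, some markup auction earns at least $(1-\eta)R^*$ in every admissible environment whenever bidders avoid weakly dominated bids.
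\end{thm}
\begin{proof} See Appendix \ref{app:markup}. \end{proof}

\subsection{An example with two bidders}\label{sec:example}

Bidder 1 has value $1$ with probability $\frac13$ and $\frac14$ otherwise. Bidder 2 has value $\frac12$ with probability $\frac23$ and $\frac14$ otherwise. Let $\F$ contain all couplings, and consider
\[
\psi(z,w)=\one\{w\ge\tfrac14\}\Big(\tfrac18+\tfrac14\one\{z\ge\tfrac12\}+\tfrac14\one\{z=1,\ w\ge\tfrac12\}\Big).
\]
The left side of \eqref{eq:cert} is $0$ for $a<\frac14$, is $\frac18+\frac a2$ for $\frac14\le a<\frac12$, and is $\frac38+\frac a4$ for $a\ge\frac12$. So $\psi$ is a certificate. At each of the four possible profiles it equals $\frac18+\frac14\one\{v_1=1\}+\frac14\one\{v_2=\frac12\}$. Hence $R^*\ge\frac38$.

Now take the coupling that makes $(1,\frac12)$, $(\frac14,\frac12)$ and $(\frac14,\frac14)$ equally likely. Here a second-price auction earns at most $\frac13$, whatever the reserve. So with asymmetric marginals, a markup auction can have a strictly better guarantee than every common random reserve.

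\subsection{Optimal reserve price under marginal information}

A reserve does suffice for two kinds of information. We allow $k$ identical units, $1\le k<n$, and bidders with unit demand, since Section \ref{sec:resale} uses this generality. The two conditions are:
\begin{itemize}
\item[(S)] Whether $F\in\F$ depends only on the $n$ marginals of $F$, and is unaffected by relabeling the bidders.
\item[(M)] Whether $F\in\F$ depends only on the $n$ means of $F$, and $k=1$.
\end{itemize}
Condition (S) covers a known common marginal, as well as any closed convex restriction on moments or quantiles that is the same for all bidders. Condition (M) permits asymmetry.

In the uniform-price auction with reserve $r\sim G$, each of the $k$ highest bids wins if it is at least $r$. Its revenue under truthful bidding is
\[
\mathrm{Rev}_G(v)=\sum_{j=1}^k\int \big(r\vee v^{(k+1)}\big)\,\one\{v^{(j)}\ge r\}\,dG(r).
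\]

A \emph{segment} is a tuple $\sigma=(W,H_1,\dots,H_n)$, where $W$ is a set of $k$ bidders and each $H_i$ is a distribution on $[0,1]$. For $i\notin W$, $H_i$ is a point mass. For $i\in W$, $H_i$ is supported weakly above all of those points. The \emph{cost} of the segment is $C(\sigma)=\sum_{i\in W}\pi(H_i)$. A distribution $\mu$ over segments generates a value distribution $F_\mu$: draw $\sigma\sim\mu$, and then draw $v_i\sim H_i$ independently.

\begin{thm}\label{thm:reserve}
Assume (S) or (M). There are a reserve distribution $G^*$ on $[0,1]$ and a distribution $\mu^*$ over segments, with $F_{\mu^*}\in\F$, such that
\[
R_k:=\max_G\inf_{F\in\F}\E_F[\mathrm{Rev}_G]=\inf_{F\in\F}\E_F[\mathrm{Rev}_{G^*}]=\int C\,d\mu^*.
\]
When $k=1$, $R_1=R^*$.
\end{thm}
\begin{proof} See Appendix \ref{app:reserve}. \end{proof}

In words, nature can reveal all the losing values without helping a seller who must sell to the top bidders. Since second-price revenue is nondecreasing in the two highest bids, for $k=1$ the reserve $G^*$ guarantees $R^*$ in every admissible environment. The theorem also has a consequence for the usual model with $n$ known bidders.

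\begin{cor}\label{cor:standard}
Let there be one good and exactly $n$ bidders, without false names or resale. Let $\F$ consist of all couplings of a common atomless marginal. Then the second-price auction with reserve $G^*$ maximizes the revenue guarantee among dominant-strategy, ex post individually rational mechanisms that sell only to a highest bidder.
\end{cor}
\begin{proof} See Appendix \ref{app:standard}. \end{proof}

\section{Optimality among General Mechanisms}\label{sec:all}

We now let the seller sell to anyone and rely on Bayesian incentives.

\subsection{False names}

The following is our main result. It holds for every $\F$ allowed in Section \ref{sec:model}.

\begin{thm}\label{thm:names}
Let there be one good, and fix $\varepsilon>0$.
\begin{itemize}
\item[(a)] There is an admissible environment in which every equilibrium of every mechanism with nonnegative payments has revenue at most $R^*+\varepsilon$.
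\item[(b)] There is an $\varepsilon$-admissible environment in which every equilibrium of every mechanism has revenue at most $R^*+\varepsilon$.
\item[(c)] If $\F$ consists of all distributions with given means $m_1,\dots,m_n\in(0,1)$, the environment in (b) can be taken to be admissible.
\end{itemize}
\end{thm}
\begin{proof} See Appendix \ref{app:names}. \end{proof}

The environment does not depend on the mechanism. Together with Theorem \ref{thm:markup}, this shows that the seller's guarantee would be no higher if she could learn the environment before choosing the mechanism.

In the setting of (c), Theorem 1 of \citet{che} states that the best guarantee of a second-price auction is the root $\alpha\in(0,1)$ of $\sum_i(m_i-\alpha)^+=\alpha\ln(1/\alpha)$. So $R^*=\alpha$ by Theorem \ref{thm:reserve}, and his auction is optimal here without the competitive restriction.

The worst case has one \emph{leader}, whose value is private, and a crowd of \emph{followers}, whose lower values are public. Nature fills the crowd with decoys, so that these values say almost nothing about the leader beyond $a$. The size of the crowd is spread over many orders of magnitude, and only the leader knows it. He can therefore imitate the next larger crowd, in which nearly every follower is himself, and collect nearly all that is sold to followers. The seller in effect faces one buyer, from whom she can obtain little more than $a$.

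The qualifications in the theorem concern a single issue. The seller might tax followers in large crowds and compensate them in the smallest crowd, which the leader cannot imitate. In (a), nonnegative payments limit that compensation. In (b) and (c), the smallest crowd is empty.

\subsection{Resale}\label{sec:resale}

Suppose instead that there are exactly $n$ bidders, each with one known name, and that their values have a distribution in $\F$. The seller has $k$ units and each bidder can use one. A mechanism specifies payments and a random vector $y$ of unit counts with $|y|=\sum_iy_i\le k$. Bidders may still stay out.

A \emph{resale scenario} gives each bidder a gross payoff $\Pi_i$, which includes the money he pays or receives in resale. It may depend on $y$, the types and the messages. We assume only that trade is voluntary ex post and brings in no outside money:
\begin{equation}\label{eq:resale}
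\Pi_i\ge v_i\one\{y_i\ge1\},\qquad \sum_i\Pi_i\le\sum_{j=1}^{|y|}v^{(j)}.
\end{equation}

\begin{thm}\label{thm:resale}
Assume (S) or (M).
\begin{itemize}
\item[(a)] For every $F\in\F$, all beliefs and every resale scenario, truthful bidding is an equilibrium of the uniform-price auction with reserve $G^*$, and its revenue is at least $R_k$.
\item[(b)] For some $F\in\F$, common-prior information structure and resale scenario, every equilibrium of every mechanism has revenue at most $R_k$.
\end{itemize}
\end{thm}
\begin{proof} See Appendix \ref{app:resale}. \end{proof}

This is an exact saddle point, and it needs no extra bidders. On the other hand, part (a) concerns the truthful equilibrium only, as in \citet{carrollsegal}. Under resale a second-price auction can also have speculative equilibria \citep{gt}.

\section{Conclusion}\label{sec:conc}

A seller who cannot tell who is behind the bids has a reason to sell only to the highest bidder and to rely on dominant strategies. Within the scope of Theorem \ref{thm:names}, this holds for every closed convex set of value distributions. With symmetric information about marginals, or with information about means, a second-price auction with a random reserve is optimal, and resale leads to the same auction and the same guarantee.

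The false-name result is for one good, and its worst case involves very large crowds. We have not determined the guarantee when the seller knows a bound on the number of bidders, or under resale when neither (S) nor (M) holds.

\appendix
\section{Proofs}

We use the minimax theorem of \citet{sion} in the following form. If a function is continuous and affine in each of two variables, both range over convex sets, and the minimizing variable ranges over a compact set, then $\min\sup=\sup\min$.

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

\paragraph{Weak duality.} Let $(v,a)$ be feasible and let $\psi$ be a certificate. Conditional on $a$, we have $v^{(2)}\le a$, and $v^{(1)}$ is stochastically below $Z_a$. So \eqref{eq:cert} gives $\E[\psi(v^{(1)},v^{(2)})]\le\E[a]$.

\paragraph{Nearly optimal certificates.} Let $\mathcal Q$ be the set of distributions of $(z,w,a,\xi)\in[0,1]^4$ under which $\xi$ is uniform and independent of $a$, $w\le a$, and $z\xi\le a$. It is convex and weakly compact. Define
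\[
R'=\min_{Q\in\mathcal Q,\,F\in\F}\ \sup_{f}\ \Big\{\E_Q[a-f(z,w)]+\E_F[f(v^{(1)},v^{(2)})]\Big\},
\]
where $f$ ranges over continuous functions on $[0,1]^2$. The supremum is $\E_Q[a]$ if $(z,w)$ and $(v^{(1)},v^{(2)})$ have the same distribution, and is infinite otherwise. Taking $a=1$ shows that $R'$ is finite. At a minimizer, draw $v$ from its conditional distribution under $F$ given $(v^{(1)},v^{(2)})=(z,w)$. Then $\Pb(v^{(1)}\ge p\mid a)\le\Pb(\xi\le a/p\mid a)\le a/p$. So $(v,a)$ is feasible and $\E[a]=R'$. By weak duality, it remains to find a certificate worth at least $R'$.

Fix an integer $j\ge1$. By the minimax theorem, and after adding a constant, there is a continuous $f$ with $\E_Q[f]\le\E_Q[a]$ on $\mathcal Q$ and $\E_F[f]\ge R'-1/j$ on $\F$. Let $\bar f(z,a)$ be the maximum of $f$ on $[0,z]\times[0,a]$. This function is continuous and nondecreasing. Hold $a$ constant and let $(z,w)$ be a measurable maximizer of $f$ on $[0,Z_a]\times[0,a]$. This defines a member of $\mathcal Q$, so $\E[\bar f(Z_a,a)]\le a$. In particular $\bar f(0,0)\le0$ and $\bar f\le1$.

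We claim that $\psi_j=\bar f\vee0$ also satisfies \eqref{eq:cert}. The case $a=0$ is immediate. For $a>0$, let $b$ be the least $z\in[a,1]$ with $\bar f(z,a)\ge0$. If there is none, the claim is trivial. Conditional on $Z_a\ge b$, the variable $Z_a$ is distributed as $Z_b$. Hence
\[
\E[\psi_j(Z_a,a)]=\frac ab\,\E[\bar f(Z_b,a)]\le\frac ab\,\E[\bar f(Z_b,b)]\le a .
\]
Thus $\psi_j\ge f$ is a certificate worth at least $R'-1/j$.

\paragraph{Passing to the limit.} Take a subsequence along which $\psi_j$ converges at all rational points. Write $z'\succ z$ if $z'>z$ or $z'=1$, and set
\[
\psi(z,a)=\inf\big\{\lim_j\psi_j(z',a'):\ z',a'\in[0,1]\text{ rational},\ z'\succ z,\ a'\succ a\big\}.
\]
This function is Borel and nondecreasing, and $\psi\ge\limsup_j\psi_j$. By the reverse Fatou lemma, $\E_F[\psi]\ge R'$ for all $F\in\F$. If $a'\succ a$ is rational, then $Z_{a'}\succ Z_a$, so $\psi(Z_a,a)\le\liminf_j\psi_j(Z_{a'},a')$. Fatou's lemma gives $\E[\psi(Z_a,a)]\le a'$. Taking the infimum over $a'$ proves \eqref{eq:cert}. \qed

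\subsection{Proof of Theorem \ref{thm:markup}}\label{app:markup}

Let $\psi$ be an optimal certificate. For $0<a\le b\le1$, consider the lottery that charges $\psi(b,a)$ and delivers the good with probability
\[
q_a(b)=\frac{\psi(b,a)}{b}+\int_a^b\frac{\psi(s,a)}{s^2}\,ds=\frac1a\,\E\big[\psi(\min\{Z_a,b\},a)\big]\le1 .
\]
For $z\in[a,1]$, monotonicity of $\psi$ gives
\begin{equation}\label{eq:lottery}
zq_a(b)-\psi(b,a)=z\left(\int_a^b\frac{\psi(s,a)}{s^2}\,ds+\int_b^z\frac{\psi(b,a)}{s^2}\,ds\right)\le z\int_a^z\frac{\psi(s,a)}{s^2}\,ds,
\end{equation}
with equality at $b=z$. So for fixed $a$, a buyer with value $z\in[a,1]$ does best with $b=z$ and gets a nonnegative payoff. A buyer with $z\le a$ gets at most zero.

For $z\ge0$, let $u(z,w)$ be the supremum of $0$ and of $zq_a(b)-\psi(b,a)$ over all lotteries with $a\ge w$. It is convex in $z$ with slopes in $[0,1]$, vanishes for $z\le w$, and is nonincreasing in $w$. Its right derivative $G_w(z)$ is therefore the distribution function of a price in $[w,\infty]$. This family defines a markup auction with surplus function $u$. When the two highest bids are $z\ge w$, its revenue is $zG_w(z)-u(z,w)$. We claim that
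\begin{equation}\label{eq:revbound}
zG_w(z)-u(z,w)\ge\psi(z,w).
\end{equation}

For $z=0$ both sides are zero. For $z>0$, \eqref{eq:lottery} provides positive numbers $a_j\in[w,z]$ with $zq_{a_j}(z)-\psi(z,a_j)\to u(z,w)$. Along a subsequence, $q_{a_j}(z)\to q$ and $\psi(z,a_j)\to\tau\ge\psi(z,w)$. The line $s\mapsto sq-\tau$ lies below $u(\cdot,w)$ and touches it at $z$, so $q\le G_w(z)$. Hence $zG_w(z)-u(z,w)\ge zq-u(z,w)=\tau$, which proves \eqref{eq:revbound}.

Under truthful bidding, the two highest bids are at least the two highest values in any list of $n$ distinct bidders, a missing bid counting as $0$. Since $\psi$ is nondecreasing and payments are nonnegative, the first two assertions follow.

For the last assertion, run this auction with probability $1-\eta$, and a second-price auction with a uniform reserve on $[0,1]$ with probability $\eta$. The mixture is a markup auction. If a bidder's highest bid differs from his value, he does strictly worse than with the truthful bid when all rivals stay out. By Lemma \ref{lem:dominant}, such a choice is weakly dominated. So each bidder's highest bid is his value, and the preceding paragraph applies. \qed

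\subsection{Proof of Theorem \ref{thm:reserve}}\label{app:reserve}

The set of segments is compact in the weak topology. The cost $C$ is continuous, because $|\pi(H)-\pi(H')|$ is at most twice the L\'evy distance between $H$ and $H'$. Every $F$ is generated by segments consisting of point masses. So $\int C\,d\mu$ has a minimum $C^*$ subject to $F_\mu\in\F$, attained at some $\mu^*$.

Within a segment, $v^{(k+1)}$ is constant and the top $k$ values are those of $W$. The auction then earns what it would by posting the price $r\vee v^{(k+1)}$ to each member of $W$. Hence $\E_{F_{\mu^*}}[\mathrm{Rev}_G]\le C^*$ for all $G$. We now fix $\varepsilon>0$ and construct a $G$ that guarantees $C^*-\varepsilon$.

\paragraph{Step 1: Multipliers.} The minimax theorem gives
\[
C^*=\sup_{g_1,\dots,g_n}\Big\{\min_\sigma\Big[C(\sigma)-\sum_i\int g_i\,dH_i\Big]+\min_{F\in\F}\sum_i\E_F[g_i(v_i)]\Big\}.
\]
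Under (M), the $g_i$ range over affine functions. Under (S), they range over continuous functions. In that case the objective is concave and invariant under relabeling, so averaging lets us take all $g_i$ equal to one function $g$. After adding a constant, we have $\sum_i\E_F[g_i(v_i)]\ge C^*-\varepsilon$ on $\F$, and
\begin{equation}\label{eq:seg}
\sum_i\int g_i\,dH_i\le C(\sigma)\qquad\text{for every segment }\sigma.
\end{equation}

\paragraph{Step 2: A separable bound.} We find a continuous nondecreasing function $A$ and a function $B$ on $[0,1]$ such that
\begin{align}
\sum_ig_i(v_i)&\le\sum_{j=1}^k\big[A(v^{(j)}\vee a)-A(a)+B(a)\big]&&\text{whenever }a\ge v^{(k+1)},\label{eq:AB1}\\
\E[A(Z_a)]-A(a)+B(a)&\le a&&\text{for all }a.\label{eq:AB2}
\end{align}

Under (S), let $A(z)=\max_{[0,z]}g$ and $B=(n/k)A$. The right side of \eqref{eq:AB1} equals $\sum_iA(v_i\vee a)$, so \eqref{eq:AB1} holds. Let $\rho(z)$ be the largest maximizer of $g$ on $[0,z]$. Then $\rho$ is nondecreasing, $\rho(z)\le z$, and $g\circ\rho=A$. Give $k$ bidders the distribution of $\rho(Z_a)$, and give the others the value $\rho(a)$. This is a segment of cost at most $ka$. By \eqref{eq:seg}, $k\E[A(Z_a)]+(n-k)A(a)\le ka$, which is \eqref{eq:AB2}.

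Under (M), write $\sum_ig_i(v_i)=\sum_i\lambda_iv_i-\beta$. Let $A(z)=z\max_i\lambda_i^+$ and $B(a)=a\sum_i\lambda_i^+-\beta$. Then \eqref{eq:AB1} holds because at most one value exceeds $a$. Suppose some $\lambda_i$ is positive. Give a bidder with the largest $\lambda_i$ the distribution of $Z_a$. Give each other bidder the value $a$ if his multiplier is positive, and $0$ if not. For this segment, \eqref{eq:seg} is \eqref{eq:AB2}. If no $\lambda_i$ is positive, the segment with all values zero gives $-\beta\le0$, and \eqref{eq:AB2} again follows.

\paragraph{Step 3: The reserve.} Let $J(a)=\int_{(a,1]}dA(z)/z$, which may be infinite at $a=0$. Let $a_0$ be the least $a$ with $J(a)\le1$. Define $G(a)=1-J(a)$ for $a\ge a_0$ and $G(a)=0$ for $a<a_0$. Then $z\,dG(z)=dA(z)$ on $(a_0,1]$, and $G(a_0)=0$ unless $a_0=0$. For $a\ge a_0$ we have $\E[A(Z_a)]-A(a)=aJ(a)$, so \eqref{eq:AB2} says that $B(a)\le aG(a)$.

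Fix $v$ and put $a=v^{(k+1)}\vee a_0$. For $j\le k$, the expected payment of the $j$th highest bidder is
\[
aG(a)+A(v^{(j)}\vee a)-A(a).
\]
This is direct if $v^{(k+1)}\ge a_0$. Otherwise it holds because $G(a_0)=0$. By \eqref{eq:AB1}, $\mathrm{Rev}_G(v)\ge\sum_ig_i(v_i)$, so $G$ guarantees $C^*-\varepsilon$.

\paragraph{Step 4: Conclusion.} Revenue is bounded and upper semicontinuous in $r$. The guarantee is therefore upper semicontinuous in $G$, and some $G^*$ attains $R_k=C^*$.

Let $k=1$. Draw $\sigma\sim\mu^*$, draw $v$ from $\sigma$, and set $a=C(\sigma)$. The top bidder would surely accept the price $v^{(2)}$, so $a\ge v^{(2)}$. Also $p\,\Pb(v^{(1)}\ge p\mid\sigma)\le a$. Thus $(v,a)$ is feasible and $R^*\le R_1$. Conversely, $\psi(z,a)=\int(r\vee a)\one\{z\vee a\ge r\}\,dG^*(r)$ is a certificate with $\psi(v^{(1)},v^{(2)})=\mathrm{Rev}_{G^*}(v)$. So $R_1\le R^*$ by Lemma \ref{lem:dual}. \qed

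\subsection{Proof of Corollary \ref{cor:standard}}\label{app:standard}

Consider a segment in which the member of $W$ is always strictly highest. A mechanism in the stated class gives the others nothing and charges them at most zero, so it earns at most the cost of the segment. It is therefore enough to remove ties from $\mu^*$.

Describe values by their quantiles under the common marginal. Since it is atomless, each bidder's quantile is uniform, and the quantile function is strictly increasing. Fix a small $\gamma>0$. Discard the segments in which some bidder outside $W$ has quantile at most $2\gamma$. These have probability at most $2n\gamma$. In the remaining segments, draw $s$ uniformly from $[0,\gamma]$. Lower the quantile of the member of $W$ by $s$, and all other quantiles by $s+\gamma^2$. Given $s$, the result is a segment with a strictly highest bidder and no greater cost.

Let $f$ and $\tilde f$ be the original subdensities of bidder $i$'s quantile on the events $i\in W$ and $i\notin W$. Then $f+\tilde f\le1$ almost everywhere on the real line. His new density at $x$ is at most
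\[
\frac1\gamma\int_x^{x+\gamma}f+\frac1\gamma\int_{x+\gamma^2}^{x+\gamma+\gamma^2}\tilde f\ \le\ 1+\gamma .
\]
Divide the new measure by $1+\gamma$, and complete it to a member of $\F$ with any coupling of the residual marginals. The added mass is at most $(2n+1)\gamma$, and revenue on it is at most $1$. So no mechanism in the class guarantees more than $R_1+(2n+1)\gamma$. Let $\gamma\to0$. \qed

\subsection{Proof of Theorem \ref{thm:names}}\label{app:names}

We need a bound for approximately incentive compatible menus. Its proof is the standard discounting argument \citep{balcan,mp}.

\begin{lem}\label{lem:discount}
A buyer has finitely many types $\kappa$, with values $z_\kappa$ distributed as $H$. Let $X(\kappa)\in[0,1]$ and $T(\kappa)\in\mathbb R$. Suppose $V(\kappa)\ge0$ and $V(\kappa)\ge z_\kappa X(\kappa')-T(\kappa')$ for all $\kappa,\kappa'$. Put $\delta(\kappa)=V(\kappa)-z_\kappa X(\kappa)+T(\kappa)\ge0$. Then for $\gamma\in(0,1)$,
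\[
(1-\gamma)\E[T]\le\pi(H)+\E[\delta]/\gamma .
\]
\end{lem}
\begin{proof}
Offer the options $(X(\kappa'),(1-\gamma)T(\kappa'))$ together with $(0,0)$. Let type $\kappa$ choose $(X^*,(1-\gamma)T^*)$. Then
\[
z_\kappa X^*-(1-\gamma)T^*\ge z_\kappa X(\kappa)-(1-\gamma)T(\kappa),\qquad z_\kappa X^*-T^*\le V(\kappa).
\]
Subtracting gives $T^*\ge T(\kappa)-\delta(\kappa)/\gamma$. The offered menu earns at most $\pi(H)$, and the claim follows.
\end{proof}

Fix $\gamma\in(0,1)$ and integers $L\ge1/\gamma$ and $M\ge2/\gamma^3$.

\paragraph{Step 1: The public signal.} Take a feasible $(v,a)$ with $\E[a]=R^*$. Draw $a$, and then draw $K$ profiles $v_1,\dots,v_K\in[0,1]^n$ independently from the conditional distribution of $v$ given $a$. All bidders observe $\omega=(a,v_1,\dots,v_K)$. Let $z_h=a\vee v_h^{(1)}$, and let $H_\omega$ be the empirical distribution of $z_1,\dots,z_K$.

By feasibility, the conditional distribution of $z_h$ given $a$ has monopoly revenue at most $a$. The function $\pi$ is $1$-Lipschitz in the uniform distance between distribution functions. By the Glivenko--Cantelli theorem and bounded convergence, we can fix $K$ so that
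\begin{equation}\label{eq:emp}
\E[\pi(H_\omega)]\le R^*+\gamma .
\end{equation}

\paragraph{Step 2: The bidders.} Let $s_0=1$ for part (a), and $s_0=0$ for parts (b) and (c). For $\ell=1,\dots,M$ put
\[
s_\ell=L^\ell,\qquad \theta_\ell=1-s_{\ell-1}/s_\ell\in[1-\gamma,1].
\]
Draw an index $\kappa$ uniformly from $\{1,\dots,K\}$. Draw a \emph{level} $\ell$, which is $0$ with probability $\gamma^2$ and takes each value $\ell\in\{1,\dots,M\}$ with probability $c\theta_\ell/M$. The normalizing constant satisfies $c\le(1-\gamma^2)/(1-\gamma)=1+\gamma$. The variables $\omega$, $\kappa$ and $\ell$ are independent.

For each pair $(h,i)$ with $h\le K$ and $i\le n$, there is a pool of $s_M$ names. Each of these names is attached to its own potential follower. Independently in each pool, a uniformly random set of $s_\ell$ followers is present. A present follower of pool $(h,i)$ has value $\min\{a,v_{h,i}\}$ and controls his one name. He observes $\omega$ and that he is present, and nothing else.

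Let $S$ be the set of names of present followers. The leader has value $z_\kappa$. He controls one name outside the pools and all pool names not in $S$. He observes $\omega$, $\kappa$ and $S$, and hence $\ell$. Every follower's value is at most $a\le z_\kappa$.

Whenever $s_\ell\ge1$, form a list whose $i$th member is the leader if $v_{\kappa,i}>a$, and is a present follower of pool $(\kappa,i)$ otherwise. Since $a\ge v_\kappa^{(2)}$, the leader appears at most once. The values in the list are exactly $v_\kappa$, whose distribution is in $\F$. So the environment is admissible if $s_0=1$, and $\gamma^2$-admissible if $s_0=0$.

\paragraph{Step 3: Participation.} Fix a mechanism and an equilibrium. Since $\omega$ is public, the equilibrium conditions hold conditional on almost every $\omega$. Fix such an $\omega$. In Steps 3--5, $\E$ denotes the average over $\kappa$, and $z$ stands for $z_\kappa$.

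Conditional on $(\kappa,\ell)$, let $x_\ell(\kappa)$ and $t_\ell(\kappa)$ be the expected total allocation and payment of the leader. Let $x'_\ell(\kappa)$ and $t'_\ell(\kappa)$ be those of all followers together. Define
\[
U_\ell=zx_\ell-t_\ell,\qquad D_\ell=zx'_\ell-t'_\ell,
\]
\[
\bar U=\frac1M\sum_{\ell=1}^M\E[U_\ell],\qquad \bar D=\frac1M\sum_{\ell=1}^M\theta_\ell\,\E[D_\ell],\qquad d=\E[D_0].
\]
The leader can stay out, so $U_\ell(\kappa)\ge0$. The followers can also stay out, and $D_\ell$ is at least their total payoff. Hence
\begin{equation}\label{eq:IR}
\gamma^2d+c\bar D\ge0 .
\end{equation}
Moreover $d\le1$. If $s_0=0$, there are no followers at level $0$, so $d=0$. If $s_0=1$, we are in part (a) and payments are nonnegative.

\paragraph{Step 4: Imitating a larger crowd.} Let $1\le\ell\le M$, and consider a leader with index $\kappa$ at level $\ell-1$. For any $\kappa'$, he can deviate as follows. He enlarges $S$ uniformly at random to a set $S'$ with $s_\ell$ names in each pool. Under each name in $S'\setminus S$, he independently plays the equilibrium strategy of the follower attached to it. Under his remaining names, he plays the strategy of a leader who has observed $(\kappa',S')$.

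A present follower's strategy depends only on $\omega$ and his name. So the resulting messages have the equilibrium distribution at index $\kappa'$ and level $\ell$. Given $S'$, they are independent of $S$, and each name in $S'$ lies outside $S$ with probability $\theta_\ell$. The deviation is unprofitable, so
\[
U_{\ell-1}(\kappa)\ \ge\ z_\kappa\big[x_\ell(\kappa')+\theta_\ell x'_\ell(\kappa')\big]-\big[t_\ell(\kappa')+\theta_\ell t'_\ell(\kappa')\big].
\]
Averaging over $\ell$ shows that Lemma \ref{lem:discount} applies to
\[
X=\frac1M\sum_{\ell=1}^M(x_\ell+\theta_\ell x'_\ell),\qquad T=\frac1M\sum_{\ell=1}^M(t_\ell+\theta_\ell t'_\ell),\qquad V=\frac1M\sum_{\ell=0}^{M-1}U_\ell .
\]
We have $\E[zX-T]=\bar U+\bar D$. The leader's payoffs therefore telescope:
\[
\E[\delta]=\frac{\E[U_0]-\E[U_M]}{M}-\bar D\le\frac{\E[U_0]}M-\bar D .
\]
It follows that
\begin{equation}\label{eq:T}
(1-\gamma)\E[T]\le\pi(H_\omega)+\frac{\E[U_0]}{\gamma M}-\frac{\bar D}{\gamma}.
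\end{equation}

\paragraph{Step 5: Revenue.} Revenue at level $\ell$ is $\E[z(x_\ell+x'_\ell)-U_\ell-D_\ell]$. Level $0$ thus contributes at most $\gamma^2(1-\E[U_0]-d)$. For the other levels, use $\theta_\ell(x_\ell+x'_\ell)\le x_\ell+\theta_\ell x'_\ell$ and $\theta_\ell U_\ell\ge(1-\gamma)U_\ell$. Together they contribute at most
\[
c\big(\E[zX]-(1-\gamma)\bar U-\bar D\big)=c\big((1-\gamma)\E[T]+\gamma\E[zX]-\gamma\bar D\big).
\]
Now apply \eqref{eq:T}, then $\E[zX]\le1$, and then $-c\bar D\le\gamma^2d$ from \eqref{eq:IR}. Revenue conditional on $\omega$ is at most
\[
\gamma^2+c\big(\pi(H_\omega)+\gamma\big)+\Big(\frac{c}{\gamma M}-\gamma^2\Big)\E[U_0]+(\gamma-\gamma^2+\gamma^3)\,d .
\]
The second term is at most $\pi(H_\omega)+3\gamma$. The third is nonpositive by the choice of $M$. The fourth is at most $\gamma$, since its coefficient lies in $(0,\gamma]$ and $d\le1$. The total is at most $\pi(H_\omega)+5\gamma$. By \eqref{eq:emp}, expected revenue is at most $R^*+6\gamma$. Taking $\gamma$ small proves (a) and (b).

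\paragraph{Step 6: Known means.} Write $R^*(m)$ for the value of \eqref{eq:R} when the mean vector is $m$. A mixture of feasible pairs is feasible for the mixed mean vector. So $R^*(m)$ is convex, and hence continuous on $(0,1)^n$. For small $\gamma$, apply the construction with $s_0=0$ to the means $m/(1-\gamma^2)$. At level $0$, let the list consist of $n$ absent followers, whose values are $0$. The list then has means exactly $m$, so the environment is admissible. Revenue is at most $R^*\big(m/(1-\gamma^2)\big)+6\gamma$, which tends to $R^*(m)$ as $\gamma\to0$. This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:resale}}\label{app:resale}

\paragraph{Part (a).} Fix the values and the reserve $r$. Under truthful bidding the units sold go to the highest values. So \eqref{eq:resale} forces $\Pi_i=v_i\one\{y_i\ge1\}$ for all $i$.

The auction is the Vickrey auction with $k$ dummy bids at $r$. Let $\Sigma$ be the sum of the $k$ highest numbers among the values and the dummy bids, and let $\Sigma_{-i}$ be the same sum without bidder $i$. His truthful payoff is $\Sigma-\Sigma_{-i}$.

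Suppose he deviates, and the set of winners becomes $Y$. His payment is
\[
\Sigma_{-i}-\sum_{j\in Y\setminus\{i\}}v_j-(k-|Y|)r .
\]
By \eqref{eq:resale}, $\Pi_i\le\sum_{j=1}^{|Y|}v^{(j)}-\sum_{j\in Y\setminus\{i\}}v_j$. His payoff is therefore at most
\[
\sum_{j=1}^{|Y|}v^{(j)}+(k-|Y|)r-\Sigma_{-i}\ \le\ \Sigma-\Sigma_{-i}.
\]
So truthful bidding is an ex post equilibrium. Its revenue is at least $R_k$ by Theorem \ref{thm:reserve}.

\paragraph{Part (b).} Draw $\sigma\sim\mu^*$ and announce it publicly. Draw the values independently from $H_1,\dots,H_n$, and tell each bidder only his own.

At most $k=|W|$ bidders hold units after the mechanism. So the holders outside $W$ are no more numerous than the members of $W$ without a unit. Match the former to the latter in index order. In each pair, the holder sells one unit at a price equal to his own value. Any further units he holds go unused. This scenario satisfies \eqref{eq:resale}, and its trades and prices depend only on $\sigma$ and $y$.

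Fix a mechanism and an equilibrium, and condition on $\sigma$. A bidder outside $W$ can stay out, so his expected payment to the seller is at most his expected resale receipts. Those receipts are paid by members of $W$. Revenue is therefore at most the expected total outlay of the members of $W$, in the mechanism and in resale.

Consider $i\in W$. Values are independent given $\sigma$. So his probability of ending up with a unit, and his expected total outlay, depend on his message but not on his value. Staying out gives him a nonnegative payoff. His equilibrium play thus defines an incentive compatible and individually rational mechanism for one buyer, and his expected outlay is at most $\pi(H_i)$. Summing over $W$ and averaging over $\sigma$ bounds revenue by $\int C\,d\mu^*=R_k$. \qed

\end{document}
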